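\documentclass[times,sort&compress,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\operatorname{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\OPD}{\operatorname{OPD}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\ind}[1]{1_{\{#1\}}}

\begin{document}

\begin{frontmatter}

\title{Ordinal patterns generate all continuous multivariate dependence measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We characterize the continuous measures of dependence between two random vectors in the axiomatic sense of Grothe, Schnieders and Segers. They are exactly the $[-1,1]$-valued uniform limits of weighted ordinal pattern dependences whose weights lie in explicit polyhedral cones. The same description applies to all of Scarsini's measures of concordance, polynomial or not. Behind this is a finite-sample result. In every dimension, we construct a randomized estimator of the copula which uses only ordinal patterns, converges uniformly at the optimal rate $n^{-1/2}$, and is stochastically increasing in the copula, as a whole random function, for every sample size. No estimator that is asymptotically equivalent to the empirical copula has this property. As applications, we obtain order preserving estimators of every continuous dependence measure, and exact tests with monotone power. Two further results delimit the characterization: no nonzero functional of the ordinal patterns of a single pair of windows satisfies the axioms, and no algorithm can decide whether a given weighted ordinal pattern dependence does.
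\end{abstract}

\end{frontmatter}

\section{Introduction}

There are two established routes to a number that describes the dependence between two random vectors. (I) One writes down axioms and studies the functionals that obey them. This route was taken by \cite{scarsini} for random variables and by \cite{grothe} for random vectors. Its central requirement is monotonicity with respect to concordance ordering. (II) One records the ordinal patterns of the data, in the sense of \cite{bandt}, and scores how well the patterns of the two components agree. This leads to ordinal pattern dependence (see \cite{schnurr}) and to its weighted versions (see \cite{schnurrdehling}).

Betken, Dehling, N\"u{\ss}gen and Schnurr \cite{betken} asked how the two routes are related, and stated that ordinal pattern dependence satisfies the axioms of \cite{grothe}. A counterexample to the monotonicity axiom was later given in \cite{silbernagel}, where a conditional variant of that axiom is proposed. For the original axioms, the question has remained open. Indeed, the class defined by (I) is itself only partly understood. Bivariate measures that are affine along mixtures of copulas were characterized in \cite{edwards}. The quadratic case, a problem from \cite{taylor}, was settled recently in \cite{koike}, where higher degrees and higher dimensions are named as open directions.

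A natural way to pass from (I) to (II) is to evaluate a given measure at an estimate of the copula that is computed from ordinal patterns. The obstacle is that sampling does not preserve concordance ordering. Expectations of supermodular functions respect this ordering (see \cite{tchen}), but the classical results on stochastic monotonicity of rank statistics need stronger orderings (see \cite{lehmann,yanagimoto,schriever}). Under concordance ordering, stochastic monotonicity is known for the value of the bivariate empirical copula at a fixed point, and this has been used for testing (see \cite{ledwinawylupek}). The lack of counterparts for more general rank statistics is pointed out in \cite{ledwina}.

In this article, we remove the obstacle and determine the relation between (I) and (II). Section~\ref{sec:char} shows that the continuous measures of type (I) are precisely the limits of an explicit class of measures of type (II) (Theorem~\ref{thm:char}). Section~\ref{sec:est} presents a $\sqrt n$-consistent estimator of the entire copula which preserves the ordering exactly, in any dimension and for any sample size (Theorem~\ref{thm:main}). Both theorems come from one construction. Section~\ref{sec:contrast} shows that a single pair of windows never suffices (Proposition~\ref{prop:single}), and that the set of all weights which satisfy the axioms has no decidable description (Theorem~\ref{thm:undec}). The longer proofs are collected in Section~\ref{sec:proofs}.

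\section{Multivariate dependence measures as limits of ordinal pattern dependence}
\label{sec:char}

All random vectors have continuous one-dimensional marginals, and inequalities between vectors or functions are understood pointwise. We write $\C_d$ for the set of $d$-dimensional copulas. It is compact with respect to the supremum norm $\|\cdot\|$.

In this section, $h\ge 0$, $d=2(h+1)$, and $\bZ=(\bX,\bY)$ consists of two $(h+1)$-dimensional vectors, for instance two simultaneous windows of a bivariate time series. If $C$ is the copula of $\bZ$, then $C_\bX$, $C_\bY$ and $\check C$ denote the copulas of $\bX$, $\bY$ and $-\bZ$. We put $C^\perp(u,v):=C_\bX(u)C_\bY(v)$.

\subsection{Axiomatic dependence measures}

The following axioms are those of \cite{grothe}; see also \cite{betken,silbernagel}. The third one expresses invariance under increasing transformations of the individual components.

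\begin{definition}\label{def:axioms}
A functional $\mu$ of the law of $(\bX,\bY)$ is a \emph{measure of dependence} if
\begin{enumerate}
\item $|\mu|\le 1$;
\item $\mu$ does not change when the components of $\bX$ and of $\bY$ are rearranged by the same permutation;
\item $\mu$ depends only on the copula of $(\bX,\bY)$;
\item $\mu(\bX,\bY)=0$ whenever $\bX$ and $\bY$ are independent;
\item $\mu(\bX,\bY)\le\mu(\bX',\bY')$ whenever $(\bX,\bY)\preccurlyeq(\bX',\bY')$. This relation, \emph{concordance ordering}, means that $\bX\overset{\mathcal D}{=}\bX'$, $\bY\overset{\mathcal D}{=}\bY'$, and that the distribution function and the survival function of $(\bX,\bY)$ do not exceed those of $(\bX',\bY')$.
\end{enumerate}
We call $\mu$ \emph{continuous} if it is continuous as a function on $\C_d$.
\end{definition}

We regard $\theta(C):=(C,\check C,-C_\bX,-C_\bY)$ as one function on the disjoint union of four cubes. Since $C\le C'$ implies $C_\bX\le C'_\bX$ and $C_\bY\le C'_\bY$, we have
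\begin{equation}\label{eq:theta}
C\preccurlyeq C'\quad\Longleftrightarrow\quad\theta(C)\le\theta(C').
\end{equation}
We say that $\mu$ is \emph{one-sided Lipschitz} if $\mu(C')-\mu(C)\le L\|(\theta(C')-\theta(C))^+\|$ for some $L$ and all $C,C'$. For $h=0$, the coefficients of Spearman, Kendall, Gini and Blomqvist are examples.

\subsection{Weighted ordinal pattern dependence}

Let $S_n$ be the set of permutations of $\{1,\dots,n\}$. The ordinal pattern $\Pi(x_1,\dots,x_n)\in S_n$ lists the indices in decreasing order of the values. For independent copies $\bZ_1,\dots,\bZ_n$ of $\bZ$, we collect the patterns of the $d$ components in
\[
\Pi_n:=\big(\Pi(Z_{1,l},\dots,Z_{n,l})\big)_{1\le l\le d}\in S_n^d .
\]
Ties have probability zero, and the law of $\Pi_n$ depends only on $C$. The next definition follows the idea of \cite{schnurrdehling}, but allows arbitrary weights and vector-valued observations.

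\begin{definition}
The \emph{weighted ordinal pattern dependence} with weight $w:S_n^d\to\R$ is
\[
\OPD_w(C):=\E_C\, w(\Pi_n)-\E_{C^\perp}w(\Pi_n).
\]
\end{definition}

Once the patterns of the observations $\bZ_j$, $j\ne i$, are fixed, $\Pi_n$ is determined by the vector $r=(r_\bX,r_\bY)\in\{1,\dots,n\}^d$ of the ranks of $\bZ_i$, counted from below.

\begin{definition}
A weight $w$ is \emph{concordant} if, for every $i$ and all patterns of the other observations, it has the form
\begin{equation}\label{eq:cone}
r\longmapsto a(r_\bX)+b(r_\bY)+\sum_{s\in\{1,\dots,n\}^d}\big(\alpha_s\ind{r\le s}+\beta_s\ind{r\ge s}\big),\qquad\alpha_s,\beta_s\ge0,
\end{equation}
with arbitrary functions $a$ and $b$. It is \emph{symmetric} if it does not change when the $h+1$ patterns belonging to $\bX$ and the $h+1$ patterns belonging to $\bY$ are rearranged by the same permutation.
\end{definition}

For each $n$, the symmetric concordant weights form a polyhedral cone, so membership can be checked by linear programming. For $h=0$, a function $f$ has the form \eqref{eq:cone} if and only if
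\begin{equation}\label{eq:super}
f(r_1+1,r_2+1)+f(r_1,r_2)\ge f(r_1+1,r_2)+f(r_1,r_2+1),\qquad 1\le r_1,r_2<n.
\end{equation}

\begin{example}
Both measures compared in \cite{betken} have this structure. For $n=2$, the weight $\ind{\bZ_1\le\bZ_2}$ is symmetric and concordant, and it gives the numerator of multivariate Kendall's $\tau$. For $h=0$, the weight $w(\pi,\sigma)=\ind{\pi=\sigma}$ gives the numerator of the classical ordinal pattern dependence of order $n-1$ of a serially independent bivariate series.
\end{example}

\subsection{The characterization}

\begin{theorem}\label{thm:char}
For $\mu:\C_d\to[-1,1]$, the following statements are equivalent:
\begin{enumerate}
\item[(i)] $\mu$ is a continuous measure of dependence;
\item[(ii)] there are symmetric concordant weights $w_n$ on $S_n^d$ such that $\sup_{C}|\OPD_{w_n}(C)-\mu(C)|\to0$.
\end{enumerate}
In this case, the weights can be chosen such that each $\OPD_{w_n}$ is itself a continuous measure of dependence and, if $\mu$ is one-sided Lipschitz, such that the error in (ii) is $O(n^{-1/2}(\log n)^{2d+1})$.
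\end{theorem}

The proof is given in Section~\ref{sec:proofs}. Recall from \cite{scarsini} that a \emph{measure of concordance} is a continuous increasing function $\kappa$ on $\C_2$ which is invariant under exchanging the two variables, changes sign when one variable is reflected, and equals $1$ at $M(u,v)=\min\{u,v\}$. Let $\bar\sigma$ denote the pattern $\sigma$ read backwards.

\begin{corollary}\label{cor:scarsini}
A function $\kappa$ on $\C_2$ is a measure of concordance if and only if it is a uniform limit of functions $C\mapsto\E_C\,w_n(\Pi_n)$, where each $w_n$ satisfies \eqref{eq:super} in every observation and
\[
w_n(\pi,\sigma)=w_n(\sigma,\pi)=-w_n(\pi,\bar\sigma),\qquad w_n(\pi,\pi)=1,\qquad\pi,\sigma\in S_n.
\]
\end{corollary}

\begin{proof}
Each such function is continuous and increasing, as shown in the first part of the proof of Theorem~\ref{thm:char}. It clearly satisfies the remaining axioms, and all axioms survive uniform limits.

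Conversely, a measure of concordance $\kappa$ is a continuous measure of dependence with $h=0$. Subtracting constants from the weights of Theorem~\ref{thm:char}, we obtain concordant weights with $\E_C\,w_n\to\kappa(C)$ uniformly. Average $w_n$ over all relabelings of the observations. Then average over the eight symmetries of the square, with a minus sign for those that reflect exactly one variable. These operations preserve \eqref{eq:super} and do not increase the uniform error. Afterwards, $w_n(\pi,\pi)=\E_M w_n$ for all $\pi$. This number tends to $1$, and we divide by it.
\end{proof}

\section{Order preserving estimation from ordinal patterns of i.i.d. vectors}
\label{sec:est}

Now let $d\ge1$ be arbitrary. An \emph{ordinal estimator} is a function of $\Pi_n$ and of auxiliary random variables that are independent of the data. We call it \emph{order preserving} if, whenever $C\le C'$, its laws under $C$ and under $C'$ can be coupled so that the first version is almost surely not larger than the second. For estimators of the copula, this inequality has to hold at all points of $[0,1]^d$ simultaneously.

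\subsection{The empirical copula}

The standard estimator is not order preserving, and no asymptotically negligible correction changes this.

\begin{proposition}\label{prop:emp}
Let $d=2$ and let $C_n$ be the empirical copula. Suppose that $\sqrt n(\tilde C_n-C_n)\to0$ pointwise in probability under every copula with a smooth density. Then $\tilde C_n$ is order preserving for at most finitely many $n$.
\end{proposition}

\begin{proof}
Let $b\ge0$ be smooth, supported in $(1/4,1/2)^2$ and positive at $(1/3,1/3)$. Scale it so that $C'(u,v)=uv+b(u,v)$ is a copula, and let $C(u,v)=uv$. The two copulas agree near $z_1=(1/3,2/3)$ and $z_2=(2/3,1/3)$. By the limit theorem for the empirical copula process \cite{fermanian}, under either copula the vector $\sqrt n(\tilde C_n(z_j)-2/9)_{j=1,2}$ has a centered normal limit, whose covariance matrix is that of
\[
\Big(\big(\ind{U\le1/3}-\tfrac13\big)\big(\ind{V\le2/3}-\tfrac23\big),\ \big(\ind{U\le2/3}-\tfrac23\big)\big(\ind{V\le1/3}-\tfrac13\big)\Big).
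\]
Here $(U,V)$ is distributed according to the respective copula. The off-diagonal entries under $C'$ and $C$ differ by $b(1/3,1/3)/9$, so the two limits differ. If $\tilde C_n$ were order preserving along a subsequence, the limits would admit an ordered coupling. Having equal means, they would then coincide.
\end{proof}

\subsection{An order preserving estimator with the optimal rate}

The following theorem shows that exact order preservation costs only a constant factor in accuracy.

\begin{theorem}\label{thm:main}
For every $d$, there are a constant $K_d$ and ordinal estimators $\hat C_n:[0,1]^d\to[0,1]$ such that, for all $n\ge1$,
\begin{enumerate}
\item[(i)] $\hat C_n$ is order preserving;
\item[(ii)] $\E_C\|\hat C_n-C\|\le K_d/\sqrt n$ for all $C\in\C_d$.
\end{enumerate}
\end{theorem}

The estimator is explicit; its construction is postponed to Section~\ref{sec:proofs}. By (ii), the converse of (i) holds as well: if ordered couplings exist for all $n$, then $C\le C'$. Thus, the pointwise order of copulas is the ordinary stochastic order of a sequence of ordinal statistics.

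\begin{remark}
For $d\ge2$, no estimator has a better rate than (ii). With $b$ as above, the $\chi^2$-distance between the copulas $uv+n^{-1/2}b(u,v)$ and $uv$ is $O(1/n)$, so $n$ observations cannot separate them with vanishing error probabilities.
\end{remark}

\begin{corollary}\label{cor:measure}
Every continuous measure of dependence $\mu$ has ordinal estimators $\hat\mu_n$ with
\[
\sup_C\E_C|\hat\mu_n-\mu(C)|\to0
\]
such that $C\preccurlyeq C'$ implies $\Pr_C(\hat\mu_n>x)\le\Pr_{C'}(\hat\mu_n>x)$ for all $x$ and $n$. If $\mu$ is one-sided Lipschitz, the risk is $O(n^{-1/2})$.
\end{corollary}

This is proved in Section~\ref{sec:proofs}. For a second application, fix $C_0\in\C_d$ and $\alpha\in(0,1)$. Consider the test that rejects when $T_n:=\sup_u(\hat C_n(u)-C_0(u))$ exceeds a critical value $c$, randomized at $c$ so that its size under $C_0$ is $\alpha$.

\begin{corollary}\label{cor:test}
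The power of this test is an increasing function of $C$. In particular, for every $n$, the test has exact level $\alpha$ for the composite hypothesis $C\le C_0$ and is unbiased against all $C\ge C_0$. For $\beta\in(0,1)$, its power is at least $1-\beta$ whenever $\sup(C-C_0)>K_d(\alpha^{-1}+\beta^{-1})/\sqrt n$.
\end{corollary}

\begin{proof}
The test function is increasing in $\hat C_n$, which gives the first two statements. Since $\Pr_{C_0}(T_n\ge c)\ge\alpha$, Markov's inequality yields $c\le K_d/(\alpha\sqrt n)$. Finally, $T_n\ge\sup(C-C_0)-\|\hat C_n-C\|$, and under $C$ the last norm is at most $K_d/(\beta\sqrt n)$ with probability at least $1-\beta$.
\end{proof}

Tests for positive quadrant dependence commonly take independence as their reference case; see \cite{gijbels}. Taking $C_0(u,v)=uv$ and reflecting one variable, we obtain such a test for which independence is least favorable at every sample size.

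\section{The characterization in contrast to finite descriptions}
\label{sec:contrast}

\subsection{The case of a single pair of windows}

Theorem~\ref{thm:char} compares independent copies of a window. For a stationary $m$-dependent series, sufficiently distant windows are such copies, and $\Pi_n$ can be read off from the ordinal patterns of one long window of each series. Classical ordinal pattern dependence uses only the patterns within the given windows. The next result extends the counterexample of \cite{silbernagel} to all functionals of this kind. Ties within a window are broken by the time index.

\begin{proposition}\label{prop:single}
Let $\mu(\bX,\bY)$ be an arbitrary function of the joint law of $(\Pi(\bX),\Pi(\bY))$. Suppose that $\mu$ satisfies Axioms 4 and 5 on the class of windows of length $h+1$ of stationary bivariate processes. Then $\mu=0$ on this class.
\end{proposition}

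\begin{proof}
Let $(X_t,Y_t)$ be stationary. After a strictly increasing transformation, both series take values in $(0,1/2)$. Let $\Lambda$ be the logistic distribution function and $\lambda=\Lambda'=\Lambda(1-\Lambda)$. Let $(A^\pm,B^\pm)$ be independent of the process, with the Farlie--Gumbel--Morgenstern distribution function $\Lambda(s)\Lambda(t)\pm\lambda(s)\lambda(t)$. The processes $(X_t+A^\pm,Y_t+B^\pm)$ are stationary, and their windows $(\bX^\pm,\bY^\pm)$ have the same patterns as $(\bX,\bY)$. The laws of the two component series do not depend on the sign. Let $(\bX^0,\bY^0)$ be the window of two independent series with these laws.

For $x,y\in\R^{h+1}$, put $S=\min_j(x_j-X_j)$ and $T=\min_j(y_j-Y_j)$. Then
\[
\Pr(\bX^\pm\le x,\bY^\pm\le y)-\Pr(\bX^0\le x,\bY^0\le y)=\Cov(\Lambda(S),\Lambda(T))\pm\E\,\lambda(S)\lambda(T).
\]
Each of $S$ and $T$ lies in a fixed interval of length $1/2$. Let $a$ and $a'$ be the infima of $\lambda$ on these intervals. Since $|(\log\lambda)'|\le1$, the suprema are at most $2a$ and $2a'$. Hence $\Lambda(S)$ and $\Lambda(T)$ vary by at most $a$ and $a'$, and the covariance is at most $aa'\le\E\,\lambda(S)\lambda(T)$ in absolute value. The same computation applies to survival functions, with maxima in place of minima and $1-\Lambda$ in place of $\Lambda$. Therefore,
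\[
(\bX^-,\bY^-)\preccurlyeq(\bX^0,\bY^0)\preccurlyeq(\bX^+,\bY^+),
\]
and Axioms 4 and 5 give $\mu(\bX,\bY)\le0\le\mu(\bX,\bY)$.
\end{proof}

\subsection{The case of an arbitrary weight}

Concordance of $w$ is a checkable sufficient condition for Axiom 5, and by Theorem~\ref{thm:char} it loses nothing in the limit. One might hope for a checkable condition that is also necessary. There is none. As in \cite{edwards}, a functional has \emph{degree} at most $D$ if it is a polynomial of degree at most $D$ along every segment of copulas.

\begin{theorem}\label{thm:undec}
There is an integer $D$ such that no algorithm can decide, given $n$ and a rational weight $w$ on $S_n^2$, whether $\OPD_w$ respects concordance ordering. This holds even if $\OPD_w$ is known to have degree at most $D$ and to satisfy the other axioms of a measure of concordance. In particular, it is undecidable whether $\OPD_w$ is a measure of concordance, and whether it is a measure of dependence.
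\end{theorem}

Hence an extension of the characterizations in \cite{edwards,koike} to degree $D$ cannot provide an effective criterion. The proof, in Section~\ref{sec:proofs}, is a reduction from Hilbert's tenth problem. Such a reduction was used for graph density inequalities in \cite{hatami}, with a different encoding of the integers. For another axiom, the data processing inequality, coNP-hardness is shown in \cite{kong}.

\section{Proofs}
\label{sec:proofs}

Since only ordinal patterns are used, we may assume that all marginals are uniform on $[0,1]$. The letter $K$ denotes constants that depend only on $d$ and may change from line to line.

\subsection{Construction of the estimator}

We start from a sum of exponential noise terms, and let each observation \emph{delete} one of them. By the Stein identity of the exponential distribution, a deletion changes the expectation of any test function by an amount that is exactly linear in the direction of the deleted term. A dyadic decomposition keeps the total noise small. Adding noise to dyadic coefficients is a familiar device in differential privacy; see \cite{dwork,xiao}.

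For $n<16(d+1)$, all estimators are set to $0$. Otherwise, let $J\ge2$ be the largest integer with $(d+1)4^J\le n$, and put $k=2^J$ and $N=k^2$. Then $N\ge n/K$.

\emph{The grid.} We call $\bZ_1,\dots,\bZ_N$ the working observations. From the remaining observations, form $d$ disjoint groups of size $N-1$. In group $l$, keep only the $l$-th components, denoted by $W_{l,1},\dots,W_{l,N-1}$, and set $W_{l,N}=1$. The law of the array $W$ does not depend on $C$. For $1\le a\le k$, let $t_{l,a}$ be the $(ak)$-th smallest of $W_{l,1},\dots,W_{l,N}$, and let $t_{l,0}=0$. Put $G=\{1,\dots,k\}^d$ and $t_s=(t_{1,s_1},\dots,t_{d,s_d})$ for $s\in G$. Let $\xi_i\in G$ be the smallest $s$ with $\bZ_i\le t_s$. It is a function of $\Pi_n$, and
\begin{equation}\label{eq:cdf}
\Pr(\xi_i\le s\mid W)=C(t_s),\qquad s\in G.
\end{equation}
We identify $f\in\R^G$ with the step function $u\mapsto f(s(u))$ on $[0,1]^d$, where $s(u)_l=\max\{1,\lceil ku_l\rceil\}$.

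\emph{The boxes.} For $0\le j\le J$, split $\{1,\dots,k\}$ into $2^j$ intervals of equal length, the dyadic intervals of level $j$. For such an interval $I$, let $\phi_I(a)=|I\cap[1,a]|/|I|$. Put $\psi_I=\phi_I$ if $j=0$. If $j\ge1$, put $\psi_I=\phi_I-\phi_{I'}$, where $I'\supset I$ has level $j-1$; this function vanishes outside $I'$.

A \emph{box} of level $\ell\in\{0,\dots,J\}^d$ is a product $R=I_1\times\dots\times I_d$ in which $I_l$ has level $\ell_l$. We write $|\ell|=\max_l\ell_l$ and $\psi_R(s)=\prod_l\psi_{I_l}(s_l)$. Telescoping in each coordinate gives
\begin{equation}\label{eq:tele}
\sum_{R\ni x}\psi_R(s)=\ind{x\le s},\qquad x,s\in G.
\end{equation}
Since $|\psi_I|\le1$, and at each point at most two $\psi_I$ of a given level are nonzero, we also have
\begin{equation}\label{eq:overlap}
\sum_{R\text{ of level }\ell}|\psi_R(s)|\le2^d .
\end{equation}

\emph{The noise.} We fix a probability distribution $(p_\ell)$ on the levels and integer capacities $m_\ell$, in one of two ways:
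\[
\text{(A)}\quad p_\ell=(J+1)^{-d},\quad m_\ell=N;\qquad\qquad
\text{(B)}\quad p_\ell\propto2^{-|\ell|/4},\quad m_\ell=4N2^{-|\ell|}.
\]
Choice (A) is used for Theorem~\ref{thm:char}, and choice (B) for Theorem~\ref{thm:main}. For a box $R$ of level $\ell$, write $p_R=p_\ell$, $m_R=m_\ell$ and $v_R=\psi_R/(Np_R)\in\R^G$.

Each working observation $i$ independently draws a level from $(p_\ell)$ and marks the box $R_i$ of that level which contains $\xi_i$. Let $A_R$ be the number of marks of $R$. With independent standard exponential variables $e_{R,j}$, define
\begin{equation}\label{eq:F}
F:=\sum_R(m_R-\Gamma_R)\,v_R,\qquad\Gamma_R:=\sum_{j=1}^{(m_R-A_R)^+}e_{R,j}.
\end{equation}
Let $\bar F$ be obtained from $F$ by truncating each coordinate to $[0,1]$.

Finally, let $A_R^{(i)}$ be the number of marks of $R$ made by observations other than $i$. We denote by $\mathcal S_i$ the event that $A_R^{(i)}\ge m_R$ for some $R$. Under (A), this event is empty.

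\begin{lemma}\label{lem:linear}
Let $g:\R^G\to\R$ be bounded, uniformly continuous and increasing. Fix marks $R_j$, $j\ne i$, for which $\mathcal S_i$ does not occur. For $x\in G$, let $f(x)$ be the expectation of $g(F)$, taken over the exponential variables and the level of observation $i$, when $\xi_i=x$. Then there are constants $a\in\R$ and $b_s\ge0$ such that
\[
f(x)=a+\sum_{s\in G}b_s\ind{x\le s},\qquad x\in G.
\]
\end{lemma}

\begin{proof}
The functions of the asserted form constitute a finitely generated, hence closed, cone. By mollification, we may therefore assume that $g$ is smooth with bounded gradient. Define $V$ by \eqref{eq:F} with $A_R^{(i)}$ in place of $A_R$. By assumption, every box contributes at least one exponential variable to $V$. If $R_i=R$, then $F$ equals $V_R:=V+ev_R$, where $e$ is the last of these variables for the box $R$. Moreover, $V_R$ is independent of $e$.

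For bounded smooth $\chi$ with bounded derivative, integration by parts gives $\E\chi(e)-\chi(0)=\E\chi'(e)$. We apply this, conditionally on $V_R$, to $\chi(y)=g(V_R-yv_R)$ and obtain
\[
\E g(V_R)=\E g(V)+\langle\E\nabla g(V),v_R\rangle .
\]
The vector $\E\nabla g(V)$ is nonnegative and depends neither on $R$ nor on $x$. Each box $R\ni x$ is marked with probability $p_R$, and $p_Rv_R=\psi_R/N$. By \eqref{eq:tele}, the assertion holds with $a=\E g(V)$ and $b=\E\nabla g(V)/N$.
\end{proof}

For $r\in\{1,\dots,N\}^d$, write $W_r=(W_{1,r_1},\dots,W_{d,r_d})$. Let $\mathcal B$ be the event that $t_{l,b}-t_{l,a-1}>2\cdot2^{-j}$ for some $l$, some $j$ and some dyadic interval $\{a,\dots,b\}$ of level $j$. Put
\[
\varepsilon:=\big(dJN+(2k)^d\big)\exp(-k/7).
\]
This quantity decreases faster than any power of $n$.

\begin{lemma}\label{lem:overflow}
Consider choice (B), and let the working observations be independent with arbitrary, possibly different, copulas. Then $\Pr(\mathcal B\cup\mathcal S_i\mid W_r)\le\varepsilon$ for all $i$ and $r$.
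\end{lemma}

\begin{proof}
We may assume that all $r_l<N$; otherwise, we condition on $W_{l,1}$ as well and average. Only levels $j\ge2$ can contribute to $\mathcal B$. Fix such a level and a coordinate $l$, and put $q=N2^{-j}$, so that $k\le q\le N/4$.

An interval $(t_{l,a-1},t_{l,b})$ of level $j$ contains at most $q-1$ of the $N-2$ variables of group $l$ on which we have not conditioned. It is therefore covered by $q$ consecutive spacings of these uniform variables. There are at most $N$ such runs of spacings, and the length of each is distributed like the $q$-th order statistic. That statistic exceeds $2q/N$ only if a binomial variable with mean $2q(N-2)/N\ge7q/4$ is smaller than $q$. By Chernoff's bound, this has probability at most $\exp(-9q/56)\le\exp(-k/7)$. Hence $\Pr(\mathcal B\mid W_r)\le dJN\exp(-k/7)$.

Now condition on a value of $W$ outside $\mathcal B$. Since the marginals are uniform, a box $R$ of level $\ell$ contains $\xi_j$ with probability at most $2\cdot2^{-|\ell|}$. Thus, $A_R^{(i)}$ is a sum of independent indicators with total mean at most $m_R/2$. As $m_R\ge4k$,
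\[
\Pr(A_R^{(i)}\ge m_R\mid W)\le2^{-m_R}\E\big(2^{A_R^{(i)}}\mid W\big)\le2^{-m_R}\exp(m_R/2)\le\exp(-k/7).
\]
There are fewer than $(2k)^d$ boxes, which completes the proof.
\end{proof}

\begin{lemma}\label{lem:risk}
For all $C\in\C_d$, the risk $\E_C\|\bar F-C\|$ is at most $K(\log n)^{2d+1}/\sqrt n$ under (A), and at most $K/\sqrt n$ under (B).
\end{lemma}

\begin{proof}
We argue conditionally on $W$, assuming under (B) that $\mathcal B$ does not occur. Then $A_R$ is binomial with mean $a_R=Np_R\Pr(\xi_1\in R\mid W)\le m_R$. By \eqref{eq:cdf} and \eqref{eq:tele}, we have $\sum_Ra_Rv_R(s)=C(t_s)$, so that
\[
F(s)-C(t_s)=\sum_RU_R\,v_R(s),\qquad U_R:=m_R-\Gamma_R-a_R .
\]
Because $m_R-(m_R-A_R)^+=\min\{A_R,m_R\}$ and $a_R\le m_R$,
\[
|U_R|\le|A_R-a_R|+|\Gamma_R-(m_R-A_R)^+| .
\]
Let $\zeta$ be either of the two differences on the right-hand side. For $|y|\le1/2$, both $\exp(y)-1-y$ and $-y-\log(1-y)$ are at most $y^2$. The binomial and gamma moment generating functions therefore give $\E\exp(y\zeta)\le\exp(m_Ry^2)$. We take $y=\pm m_R^{-1/2}$. There are at most $2^{d|\ell|}$ boxes of level $\ell$, so Jensen's inequality yields
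\[
\E\Big(\max_{R\text{ of level }\ell}|U_R|\ \Big|\ W\Big)\le2(2+d|\ell|)\sqrt{m_\ell}.
\]
Together with \eqref{eq:overlap}, this implies
\[
\E\Big(\max_{s\in G}|F(s)-C(t_s)|\ \Big|\ W\Big)\le2^{d+1}\sum_\ell(2+d|\ell|)\frac{\sqrt{m_\ell}}{Np_\ell}.
\]
Under (A), the right-hand side is at most $K(J+1)^{2d+1}/\sqrt N$. Under (B), we have $p_\ell\ge2^{-|\ell|/4}/K$, and the right-hand side is at most
\[
\frac K{\sqrt N}\sum_{\ell\in\mathbb N_0^d}(2+d|\ell|)2^{-|\ell|/4}\le\frac K{\sqrt N}.
\]
Truncation does not increase the error, and it bounds the error by $1$ on $\mathcal B$. By Lemma~\ref{lem:overflow}, $\Pr(\mathcal B)\le\varepsilon\le K/\sqrt N$.

It remains to account for the grid. Since copulas are $1$-Lipschitz in each variable,
\[
|C(t_{s(u)})-C(u)|\le\sum_{l=1}^d\Big(\max_a|t_{l,a}-a/k|+1/k\Big),\qquad u\in[0,1]^d.
\]
The expectation of this bound is at most $K/\sqrt N$ by the Dvoretzky--Kiefer--Wolfowitz inequality.
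\end{proof}

\subsection{Order preservation and the characterization}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use choice (B), and compensate for the events $\mathcal S_i$ by a rare but strongly monotone alternative. Put $\eta=\min\{1,2^dN^{d+1}\varepsilon\}$. Let $r$ be uniform on $\{1,\dots,N\}^d$ and independent of everything else, and let $B=\ind{\bZ_1\le W_r}$. With an independent coin, define
\[
\hat C_n:=\begin{cases}\bar F&\text{with probability }1-\eta,\\ \text{the constant function }B&\text{with probability }\eta.\end{cases}
\]
This is an ordinal estimator. Since $\eta\le K/\sqrt n$, assertion (ii) follows from Lemma~\ref{lem:risk}.

To prove (i), let $C\le C'$, and put $H=C'-C\ge0$ and $\Delta=N^{-d}\sum_r\E H(W_r)$. By Strassen's theorem (see \cite{strassen,muller}), two laws on $[0,1]^G$ have an ordered coupling if they order the integrals of all continuous increasing functions. Let $\varphi$ be such a function. If it is not constant, we may normalize it so that $\varphi(0,\dots,0)=0$ and $\varphi(1,\dots,1)=1$. Then
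\begin{equation}\label{eq:mix}
\E_{C'}\varphi(\hat C_n)-\E_C\varphi(\hat C_n)=(1-\eta)\big(\E_{C'}\varphi(\bar F)-\E_C\varphi(\bar F)\big)+\eta\Delta .
\end{equation}
If $\eta=1$, this is nonnegative. So let $\eta<1$.

We change the copulas of the working observations from $C$ to $C'$ one at a time. In step $i$, condition on $W$ and on the marks $R_j$, $j\ne i$; their joint law is not affected by this step. Let $f:G\to[0,1]$ be defined as in Lemma~\ref{lem:linear} for $g(F)=\varphi(\bar F)$. Let $q$ and $q'$ be the conditional laws of $\xi_i$ before and after the step. The conditional expectation of $\varphi(\bar F)$ changes by
\[
\delta_i=\sum_{x\in G}f(x)\big(q'(x)-q(x)\big).
\]
Outside $\mathcal S_i$, Lemma~\ref{lem:linear} and \eqref{eq:cdf} give $\delta_i=\sum_sb_sH(t_s)\ge0$. In general, $q'(x)-q(x)$ is an alternating sum of the values of $H$ at the corners of a grid cell. Each grid point is a corner of at most $2^d$ cells, and $H$ vanishes at points with a zero coordinate. The points $t_s$, $s\in G$, occur among the points $W_r$, with distinct indices $r$. Hence
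\[
|\delta_i|\le2^d\sum_{s\in G}H(t_s)\le2^d\sum_rH(W_r).
\]
By Lemma~\ref{lem:overflow},
\[
\E\delta_i\ge-2^d\sum_r\E\big(1_{\mathcal S_i}H(W_r)\big)\ge-2^dN^d\varepsilon\Delta .
\]
Summing over the $N$ steps yields $\E_{C'}\varphi(\bar F)-\E_C\varphi(\bar F)\ge-\eta\Delta$. Thus, \eqref{eq:mix} is nonnegative.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:measure}]
We extend $\mu$ by a one-sided version of McShane's formula \cite{mcshane}. For $L>0$ and a bounded function $f$ on the four cubes, let
\[
\mu_L(f):=\sup_{C'\in\C_d}\big\{\mu(C')-L\|(\theta(C')-f)^+\|\big\}.
\]
This functional is increasing and $L$-Lipschitz. Moreover, $0\le\mu_L(\theta(C))-\mu(C)\le\gamma(L)$, where
\[
\gamma(L):=\sup_{C,C'}\big\{\mu(C')-\mu(C)-L\|(\theta(C')-\theta(C))^+\|\big\}.
\]
We claim that the nonincreasing function $\gamma$ tends to $0$. Otherwise, there are $\delta>0$ and copulas $C_j,C_j'$ with
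\[
\mu(C_j')-\mu(C_j)\ge\delta+j\|(\theta(C_j')-\theta(C_j))^+\|,\qquad j\ge1.
\]
By compactness and continuity, a limit point satisfies $\theta(C')\le\theta(C)$ and $\mu(C')\ge\mu(C)+\delta$. In view of \eqref{eq:theta}, this contradicts Axiom 5. If $\mu$ is one-sided Lipschitz, we fix $L$ with $\gamma(L)=0$. In all other cases, we take $L=n^{1/4}$.

Form four disjoint subsamples of size $\lfloor n/4\rfloor$. With independent randomizations, apply the estimator of Theorem~\ref{thm:main} to the vectors $\bZ_i$ in the first subsample, $-\bZ_i$ in the second, $\bX_i$ in the third, and $\bY_i$ in the fourth. Changing the signs of the last two estimates gives an estimator $\hat\theta_n$ of $\theta(C)$. Set $\hat\mu_n=\mu_L(\hat\theta_n)$. Then
\begin{equation}\label{eq:murisk}
\E_C|\hat\mu_n-\mu(C)|\le\gamma(L)+L\,\E_C\|\hat\theta_n-\theta(C)\|,
\end{equation}
which gives both risk bounds. If $C\preccurlyeq C'$, the first two parts of $\hat\theta_n$ admit ordered couplings, and the last two have the same laws under $C$ and $C'$. The four parts are independent, so the product of these couplings orders $\hat\theta_n$, and hence $\hat\mu_n$.
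\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
Assume (ii). For any weight $w$, the statistic $w(\Pi_n)$ is a bounded function of the sample and is continuous outside the null set of ties. Hence $C\mapsto\E_Cw(\Pi_n)$ and $\OPD_w$ are continuous. Axioms 3 and 4 hold for $\OPD_w$ by definition, and Axiom 2 holds if $w$ is symmetric.

Let $w$ be concordant and $C\preccurlyeq C'$. We replace the observations one at a time, conditionally on the others. The expectations of $a$ and $b$ in \eqref{eq:cone} do not change. The events $\{r\le s\}$ and $\{r\ge s\}$ say that $\bZ_i$ lies in a lower or an upper orthant, so their probabilities do not decrease. Thus, $\E_Cw\le\E_{C'}w$. Since $C^\perp=(C')^\perp$, Axiom 5 follows. All these properties pass to uniform limits, which proves (i).

Now assume (i). Define $\hat\theta_n$ and $\hat\mu_n$ as in the preceding proof, but with $\bar F$ under choice (A) in place of $\hat C_n$. Let $w_n(\Pi_n)$ be the average of $\hat\mu_n$ over all auxiliary randomness. By \eqref{eq:murisk} and Lemma~\ref{lem:risk},
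\[
\sup_C|\E_Cw_n(\Pi_n)-\mu(C)|\le\delta_n:=\gamma(L)+KL(\log n)^{2d+1}/\sqrt n\longrightarrow0 .
\]

We show that $w_n$ is concordant. Fix $i$ and the patterns of the other observations. Suppose first that $\bZ_i$ is a working observation of the first subsample. Condition on the other three estimates and on the other marks in the first subsample; none of these involves $\bZ_i$. Then $\hat\mu_n$ is a bounded, increasing Lipschitz function of $F$. Since $\mathcal S_i$ is empty under (A), Lemma~\ref{lem:linear} applies. Each event $\{\xi_i\le s\}$ has the form $\{r\le s'\}$ in terms of the ranks $r$ of $\bZ_i$. We thus obtain a function of the form \eqref{eq:cone}, and averaging over the conditioning variables stays within this closed convex cone.

For a working observation of the second subsample, the same argument yields events $\{r\ge s'\}$. Every other observation enters only through $\bX_i$, only through $\bY_i$, or not at all. It is covered by the terms $a$ and $b$ in \eqref{eq:cone}.

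Finally, average $w_n$ over the simultaneous permutations of the components. The result is symmetric and concordant, and by Axiom 2 it obeys the same error bound. Since $\mu(C^\perp)=0$, we get $|\OPD_{w_n}-\mu|\le2\delta_n$. After dividing $w_n$ by $1+2\delta_n$, Axiom 1 holds for $\OPD_{w_n}$ as well, and the error is at most $4\delta_n$.
\end{proof}

\subsection{Undecidability}

\begin{proof}[Proof of Theorem~\ref{thm:undec}]
By the negative solution of Hilbert's tenth problem \cite{matiyasevich}, there is a fixed number of variables for which no algorithm decides whether a given integer polynomial has an integer zero. Every integer equals $a^2-b^2+c^2-e^2$ with positive integers $a,b,c,e$. Indeed, $a^2-b^2$ attains all large odd numbers and all large multiples of $4$, while $c^2-e^2$ attains all odd numbers below $-1$. Hence, for some fixed $\nu$, it is undecidable whether a given $Q\in\mathbb Z[y_1,\dots,y_\nu]$ satisfies
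\begin{equation}\label{eq:dioph}
Q(m_1^2,\dots,m_\nu^2)=0\quad\text{for some integers }m_1,\dots,m_\nu\ge1.
\end{equation}
From $Q$, we compute a weight $w$ such that $\OPD_w$ is increasing if and only if \eqref{eq:dioph} fails.

\emph{Step 1: Encoding the equation in a sign.} Let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2[0,1]$. The integral operator $\mathsf T$ with kernel $\min\{s,t\}-st$ has the orthonormal eigenbasis $\varphi_m(u)=\sqrt2\sin(\pi mu)$, $m\ge1$, with eigenvalues $\lambda_m=(\pi m)^{-2}$. Consider the polynomial
\[
\Psi(x_0,\dots,x_\nu)=(x_1\cdots x_\nu)^{2\deg Q}\Big(Q(x_0/x_1,\dots,x_0/x_\nu)^2+\tfrac1{20}-x_0\Big),
\]
which has rational coefficients. Since $\lambda_2<1/20<\lambda_1<1$, the value $\Psi(\lambda_{m_0},\dots,\lambda_{m_\nu})$ is negative if and only if $m_0=1$ and $Q(m_1^2,\dots,m_\nu^2)=0$.

For $C\in\C_2$ and $0\le i\le\nu+2$, put
\[
q_i(v)=(2v-1)^i,\qquad g_i(u)=\int_0^1\big(C(u,v)-uv\big)q_i(v)\,dv,
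\]
and define
\[
P_0(C)=\langle g_{\nu+2},q_{\nu+1}\rangle^2\sum_{m_0,\dots,m_\nu\ge1}\Psi(\lambda_{m_0},\dots,\lambda_{m_\nu})\prod_{i=0}^\nu\langle g_i,\varphi_{m_i}\rangle^2 .
\]
Let $P(C)=P_0(C)+P_0(C^\top)$, where $C^\top(u,v)=C(v,u)$. Reflecting either variable changes the inner products at most by a sign. Hence $P$ is invariant under all symmetries of the square. If \eqref{eq:dioph} fails, then $P\ge0$.

Suppose that \eqref{eq:dioph} holds, and set $m_0=1$. Choose polynomials $f_0,\dots,f_{\nu+2}$, divisible by $v(1-v)$, with $\langle f_i,q_j\rangle=\ind{i=j}$. They exist because the Gram matrix of the $q_j$ with weight $v(1-v)$ is invertible. For small $\epsilon>0$,
\[
C_*(u,v)=uv+\epsilon\sum_{i=0}^\nu\varphi_{m_i}(u)f_i(v)+\epsilon f_{\nu+1}(u)f_{\nu+2}(v)
\]
is a copula. It has $g_i=\epsilon\varphi_{m_i}$ for $i\le\nu$, $g_{\nu+1}=0$ and $g_{\nu+2}=\epsilon f_{\nu+1}$, so $P_0(C_*)<0$. In terms of these functions, the first factor of $P_0(C_*^\top)$ is $\langle g_{\nu+1},q_{\nu+2}\rangle^2=0$. Therefore, $P(C_*)<0$.

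\emph{Step 2: From the sign to monotonicity.} Expanding $\Psi$ shows that $P_0$ is a computable rational linear combination of products
\begin{equation}\label{eq:products}
\langle g_{\nu+2},q_{\nu+1}\rangle^2\prod_{i=0}^\nu\langle g_i,\mathsf T^{j_i}g_i\rangle .
\end{equation}
We have $|g_i|\le1$ and $|q_i|\le1$, and $\mathsf T$ is a self-adjoint operator that contracts the supremum norm. So each factor is bounded by $1$ and is $2$-Lipschitz in $C$ for the norm $\|\cdot\|_1$ of $L^1([0,1]^2)$. We can thus compute an integer $L$ with $|P|<L$ and $|P(C')-P(C)|\le L\|C'-C\|_1$. With Spearman's $\rho(C)=12\iint(C(u,v)-uv)\,du\,dv$ and Kendall's $\tau$, put
\[
\kappa=L\rho+\tau P.
\]
For $C\le C'$, we have
\begin{equation}\label{eq:increment}
\kappa(C')-\kappa(C)=12L\|C'-C\|_1+\tau(C)\big(P(C')-P(C)\big)+\big(\tau(C')-\tau(C)\big)P(C').
\end{equation}
The first two terms add up to a number between $11L\|C'-C\|_1$ and $13L\|C'-C\|_1$. As $\tau$ is increasing, $P\ge0$ implies that $\kappa$ is increasing.

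Suppose instead that $P(C_*)<0$. For a permutation $\sigma_m$ of $\{1,\dots,m\}$, let $C_m'$ spread mass $1/m$ uniformly over the increasing diagonal of each square
\[
\Big[\frac{j-1}m,\frac jm\Big]\times\Big[\frac{\sigma_m(j)-1}m,\frac{\sigma_m(j)}m\Big],\qquad1\le j\le m.
\]
By strong consistency of the empirical copula, the $\sigma_m$ can be chosen such that $C_m'\to C_*$. Let $C_m$ be obtained by using the decreasing diagonal in the first square. Then $C_m\le C_m'$, and the two copulas differ only in this square, by at most $1/m$. Thus, $\|C_m'-C_m\|_1\le m^{-3}$. On the other hand, $\tau(C_m')-\tau(C_m)=2m^{-2}$, because only pairs of points that both lie in this square are affected. By \eqref{eq:increment},
\[
\kappa(C_m')-\kappa(C_m)\le13Lm^{-3}+2m^{-2}P(C_m')<0
\]
for large $m$. Hence $\kappa$ is increasing if and only if \eqref{eq:dioph} fails.

\emph{Step 3: The weight.} The functionals $C\mapsto\E_Cw(\Pi_n)$ with rational $w$ form an algebra with computable operations, since products can be realized on disjoint groups of observations. This algebra contains $\tau$. It also contains every Lebesgue integral over a unit cube of a product of factors
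\[
C(u_i,v_j),\qquad u_i,\qquad v_j,\qquad\min\{u_i,u_{i'}\},\qquad\min\{v_j,v_{j'}\}.
\]
To see this, represent each $u_i$ by the first component, and each $v_j$ by the second component, of an observation of its own. Each factor is then the conditional probability that one further observation lies below the corresponding thresholds. So the integral is the probability of an event determined by ordinal patterns.

By \eqref{eq:products}, $\kappa$ belongs to this algebra. It vanishes at independence and has degree at most $D=2\nu+6$. The number $\kappa(M)=L+P(M)$ is positive. It is also rational and computable, being the average of a rational weight over the pairs $(\pi,\pi)$. We can therefore compute a rational weight $w$ with $\OPD_w=\kappa/\kappa(M)$. Since $P$ is invariant under the symmetries of the square, $\OPD_w$ satisfies all axioms of a measure of concordance except, possibly, monotonicity. By Step 2, it is increasing, and then both a measure of concordance and a measure of dependence, if and only if \eqref{eq:dioph} fails.
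\end{proof}

\section{Conclusion and Outlook}

Up to uniform closure, the axiomatic approach and the ordinal approach with concordant weights describe the same continuous measures of dependence. The link between them is an estimator that carries concordance ordering from the population to the sample exactly. The agreement does not hold at the level of a single pair of windows, and it cannot be turned into a decision procedure for arbitrary weights.

Several questions remain. The estimator of Theorem~\ref{thm:main} is randomized, and its values are step functions rather than copulas. We do not know whether an order preserving estimator with values in $\C_d$ can attain the rate $n^{-1/2}$. Our constants $K_d$ are large and have not been optimized, so the construction would need tuning before use at moderate sample sizes. By Proposition~\ref{prop:emp}, an order preserving estimator must differ from the empirical copula at first order, and it would be interesting to find the smallest possible asymptotic risk. Finally, the least degree for which Theorem~\ref{thm:undec} holds is open.

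\begin{thebibliography}{99}

\bibitem{bandt} C. Bandt, B. Pompe, Permutation entropy: a natural complexity measure for time series, Phys. Rev. Lett. 88 (2002) 174102.

\bibitem{betken} A. Betken, H. Dehling, I. N\"u{\ss}gen, A. Schnurr, Ordinal pattern dependence as a multivariate dependence measure, J. Multivariate Anal. 186 (2021) 104798.

\bibitem{dwork} C. Dwork, M. Naor, T. Pitassi, G.N. Rothblum, Differential privacy under continual observation, in: Proc. 42nd ACM Symposium on Theory of Computing, 2010, pp. 715--724.

\bibitem{edwards} H.H. Edwards, M.D. Taylor, Characterizations of degree one bivariate measures of concordance, J. Multivariate Anal. 100 (2009) 1777--1791.

\bibitem{fermanian} J.-D. Fermanian, D. Radulovi\'c, M. Wegkamp, Weak convergence of empirical copula processes, Bernoulli 10 (2004) 847--860.

\bibitem{gijbels} I. Gijbels, M. Omelka, D. Sznajder, Positive quadrant dependence tests for copulas, Canad. J. Statist. 38 (2010) 555--581.

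\bibitem{grothe} O. Grothe, J. Schnieders, J. Segers, Measuring association and dependence between random vectors, J. Multivariate Anal. 123 (2014) 96--110.

\bibitem{hatami} H. Hatami, S. Norine, Undecidability of linear inequalities in graph homomorphism densities, J. Amer. Math. Soc. 24 (2011) 547--565.

\bibitem{koike} T. Koike, H. Tsunekawa, A characterization of measures of concordance of degree two, arXiv:2608.17669 (2026).

\bibitem{kong} Y. Kong, Limits of finite-sample dependence measures under data processing inequality, arXiv:2606.14225 (2026).

\bibitem{ledwina} T. Ledwina, Dependence function for bivariate cdf's, arXiv:1405.2200 (2014).

\bibitem{ledwinawylupek} T. Ledwina, G. Wy{\l}upek, Validation of positive quadrant dependence, Insurance Math. Econom. 56 (2014) 38--47.

\bibitem{lehmann} E.L. Lehmann, Some concepts of dependence, Ann. Math. Statist. 37 (1966) 1137--1153.

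\bibitem{matiyasevich} Y.V. Matiyasevich, Hilbert's Tenth Problem, MIT Press, Cambridge, MA, 1993.

\bibitem{mcshane} E.J. McShane, Extension of range of functions, Bull. Amer. Math. Soc. 40 (1934) 837--842.

\bibitem{muller} A. M\"uller, D. Stoyan, Comparison Methods for Stochastic Models and Risks, Wiley, Chichester, 2002.

\bibitem{scarsini} M. Scarsini, On measures of concordance, Stochastica 8 (1984) 201--218.

\bibitem{schnurr} A. Schnurr, An ordinal pattern approach to detect and to model leverage effects and dependence structures between financial time series, Statist. Papers 55 (2014) 919--931.

\bibitem{schnurrdehling} A. Schnurr, H. Dehling, Testing for structural breaks via ordinal pattern dependence, J. Amer. Statist. Assoc. 112 (2017) 706--720.

\bibitem{schriever} B.F. Schriever, An ordering for positive dependence, Ann. Statist. 15 (1987) 1208--1214.

\bibitem{silbernagel} A. Silbernagel, A. Schnurr, Ordinal pattern dependence and multivariate measures of dependence, arXiv:2401.13007 (2024).

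\bibitem{strassen} V. Strassen, The existence of probability measures with given marginals, Ann. Math. Statist. 36 (1965) 423--439.

\bibitem{taylor} M.D. Taylor, Multivariate measures of concordance, Ann. Inst. Statist. Math. 59 (2007) 789--806.

\bibitem{tchen} A.H. Tchen, Inequalities for distributions with given marginals, Ann. Probab. 8 (1980) 814--827.

\bibitem{xiao} X. Xiao, G. Wang, J. Gehrke, Differential privacy via wavelet transforms, IEEE Trans. Knowl. Data Eng. 23 (2011) 1200--1214.

\bibitem{yanagimoto} T. Yanagimoto, M. Okamoto, Partial orderings of permutations and monotonicity of a rank correlation statistic, Ann. Inst. Statist. Math. 21 (1969) 489--506.

\end{thebibliography}

\end{document}
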